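# Dynamic economic dispatch from frequency alone: bounded regret and asymptotic optimality in a lossless grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study generators and storage devices that observe only the grid frequency and whose costs depend on their past outputs. The grid is lossless and quasi-static, the costs are convex and Lipschitz with exponentially fading memory, and each device may reshape its power-frequency curve at every step. Given a countable list of possible fleets, each with a central dispatcher that is continuous in the present load, we construct a local rule that is never told which fleet is present. For strongly convex costs, its total cost exceeds that of the true fleet's dispatcher by at most a constant, for every feasible load sequence and every horizon. For general convex costs, including piecewise linear ones, the excess over a given horizon $T$ is $O(\sqrt T)$. For time-invariant costs no list need be supplied: one rule, in which a device knows only its own cost and two common bounds, attains the optimal centralized average cost for every fleet and every stationary ergodic load. Linear time-invariant rules can miss this optimum by an arbitrarily large factor. We make no claim of computational efficiency.**

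## I. Introduction

Mudumbai, Dasgupta and Cho [1] showed how generators can be steered towards equal marginal costs when each knows only its own cost function and the frequency. We ask whether this information is enough to match a central dispatcher when the load never settles, when present outputs affect future costs, and when the criterion is the whole cost incurred. In a lossless quasi-static grid with convex costs of fading memory, we show that it is, up to an excess whose time average vanishes.

### A. Motivation

If costs have no memory, optimality is a condition that each generator can impose on itself. It reads a price from the frequency and produces at that marginal cost. This idea goes back to homeostatic utility control [2].

Ramping and storage remove this simplicity. The right output for a battery depends on how the load will evolve and on what the other devices can do about it. A central dispatcher knows the devices and has the load record. A device that watches the frequency has neither. Nor can it deduce them: if the load is arbitrary, every frequency record is consistent with every fleet (Remark 2.1).

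One would therefore expect the lack of communication to cost something at every step. The analysis in [1] does not reach this question. It concerns the eventual cost, and it leaves storage and piecewise linear costs for future work.

### B. Economic Dispatch and Online Learning

Later work on dispatch without communication includes optimal droop laws [3], [4], leaky and low-gain integrators [5], [6], and prices formed from frequency measurements [7]. The economic optimality proved there is that of a steady state with memoryless costs. Dispatch with storage and ramp limits is solved in [8] for a given load profile, using a communication graph.

The closest guarantee to ours is that of Ghai et al. [9], whose agents have vanishing average regret against joint control policies. Those agents observe one another's controls and the joint cost function. Ours do not even know how many other agents there are.

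Our proof draws on several ideas from online learning:

- Constant regret by exponential weighting is due to Vovk [10].
- Weighting advice by its relevance comes from [11], and playing a fixed point of the weighted deviations is the method of swap regret [12], [13].
- The quadratic correction in our weights follows [14]. Losses with memory are treated in [15].
- Universal schemes for ergodic processes are developed in [17].

Our implied loads resemble the fictitious references of unfalsified control [16]. What is new is the reduction of dispatch with an unobserved fleet and load to a problem of this kind, and the guarantees that result.

### C. Contributions

The algorithm keeps a list of *scenarios*, each consisting of a fleet and a dispatcher for it. For each scenario, a device computes the load that would have caused the observed frequency and asks what the dispatcher would have done. The difference from the local outputs is a proposed trade of power between types of device.

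A scenario gains weight when its trades would have saved money. The power-frequency curves are chosen so that the weighted trades nearly cancel at every frequency. The total weight then stays bounded, so no scenario can accumulate large savings. In particular the true one cannot, although it is never identified.

Under the assumptions of Section II we prove the following.

(A) With $M$ scenarios and strongly convex costs, the total excess cost is $O(\log M)$, uniformly in the horizon and the load. For convex costs it is $O(\sqrt{T\log M})$ over a given horizon $T$. Both orders are optimal for worst-case lists.

(B) For time-invariant costs, a single rule attains the optimal centralized average cost for all fleets and all stationary ergodic loads, even though the dispatcher may know the law of the load.

(C) With monotone dispatchers the curves in (A) are ordinary monotone droop curves. The guarantee then tolerates small meter errors, outside a countable set of load values.

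(D) For a pair of quadratic costs with memory length $H$, every stabilizing linear time-invariant rule pays more than $H/32$ times the optimum for some fleet and stationary ergodic load.

Section II gives the model and Section III the algorithm. Section IV proves the main results. Section V treats meter errors, Section VI gives the lower bounds, and Section VII lists open problems.

## II. Problem description

We use a quasi-static model with one common frequency, as in [1]. There are no losses or line limits.

A *fleet* has $N$ devices, each with a minimum and a maximum output. Let $x_i[k]\in[0,1]$ be the position of device $i$ within its range at step $k\ge1$. Let $c_i>0$ be its share of the total range, so that $\sum_i c_i=1$. In these units a feasible net load is a number $d[k]\in[0,1]$, and power balance reads

$$\sum_{i=1}^N c_i\,x_i[k]=d[k].\tag{II.1}$$

The cost over $T$ steps, per unit of total range, is

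$$C_T(x)=\sum_{k=1}^T\sum_{i=1}^N c_i\,J_{i,k}\big(x_i[1],\dots,x_i[k]\big).$$

*Assumption 2.1:* There are known constants $\ell>0$, $0<\rho<1$ and $\sigma\ge0$ such that each cost function $J_k:[0,1]^k\to\mathbb R$ satisfies

$$|J_k(x)-J_k(y)|\le \ell\sum_{t=1}^k\rho^{k-t}\,|x[t]-y[t]|,\tag{II.2}$$

and $J_k(x)-\frac\sigma2x[k]^2$ is convex.

We call the costs *strongly convex* if $\sigma>0$. We write

$$H=\frac1{1-\rho},\qquad \Lambda=\ell H,\qquad B=21H\Lambda^2 .$$

Thus $H$ is the memory length, and $\Lambda$ bounds the present and future cost of one extra unit of output.

The assumption covers smooth and piecewise linear convex fuel costs, ramping costs, and convex penalties on the state of charge of a linear storage model with self-discharge. Output limits are enforced exactly. Ramp and energy limits enter as penalties.

**Local rules.** Fix any frequency band $|\Delta f|\le\bar f$ and put $s=\frac12-\Delta f/(2\bar f)\in[0,1]$. Before step $k$, device $i$ selects a continuous curve $\gamma_{i,k}:[0,1]\to[0,1]$ with $\gamma_{i,k}(0)=0$ and $\gamma_{i,k}(1)=1$. The selection is deterministic. It may use only the device's own cost, the values $s[1],\dots,s[k-1]$, and design data that are the same for all fleets.

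The frequency settles at a solution $s[k]$ of

$$\sum_i c_i\,\gamma_{i,k}(s)=d[k],\tag{II.3}$$

and $x_i[k]=\gamma_{i,k}(s[k])$. A solution exists by continuity. Our guarantees hold whichever solution occurs.

In [1] a generator shifts a curve of fixed slope. Here it may reshape the curve, and the frequency is held in the chosen band instead of being returned to its nominal value.

**Dispatchers.** A dispatcher for a fleet is a sequence of maps $\pi_k:[0,1]^k\to[0,1]^N$ whose outputs $y[k]=\pi_k(d[1],\dots,d[k])$ satisfy (II.1). It may be designed with full knowledge of the fleet and with any model of the load.

A dispatcher is *continuous* if each $\pi_k$ is continuous in its last argument. It is *monotone* if every component of each $\pi_k$ is nondecreasing in that argument. By (II.1), monotone dispatchers are continuous.

**Problem Statement:** Find a local rule whose *regret* $C_T(x)-C_T(y)$ is small for every load sequence, where $y$ is the output of a dispatcher designed for the unknown fleet.

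*Remark 2.1:* Take any local rule, any sequence $s[k]$ and any fleet, and define $d[k]$ by (II.3). Under this load the fleet can produce exactly that frequency sequence. Hence a device can never exclude any fleet that contains it.

*Assumption 2.2:* The design data include $m$ *types*, with cost functions $J_{\theta,k}$ for $\theta=1,\dots,m$, and a finite or countable list of scenarios. Scenario $e$ specifies a fleet, with shares $c_i^e$ and types $\theta^e(i)$, and a continuous dispatcher $\pi^e$ for it. It has a weight $p_e>0$, and $\sum_ep_e\le1$.

For example, the list may contain every fleet of at most $N$ units built from $m$ models, each paired with the dispatcher that an operator would use for it. There are at most $(N+1)^m$ such scenarios. Theorem 4.3 removes the need to supply a list.

## III. Distributed algorithm for dynamic economic dispatch

The algorithm has one gain $\alpha$, with $0<\alpha\le\alpha_0:=\Lambda/B$. Every device performs the same computation, and every choice is made by a convention fixed in advance.

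Before step $k$ a device holds vectors $u[1],\dots,u[k-1]\in[0,1]^m$. The entry $u_\theta[t]$ is the output at step $t$ of a device of type $\theta$, whether or not such a device is present. It also holds weights $w^e[k]$, with $w^e[1]=p_e$.

For a candidate vector $\xi\in[0,1]^m$, define the implied load, the dispatcher's response and the proposed trade of scenario $e$:

$$
\begin{aligned}
D^e(\xi)&=\sum_i c^e_i\,\xi_{\theta^e(i)},\\
y^e_k(\xi)&=\pi^e_k\big(D^e(u[1]),\dots,D^e(u[k-1]),D^e(\xi)\big),\\
z^e_{k,\theta}(\xi)&=\sum_{i:\ \theta^e(i)=\theta}c_i^e\big(\xi_\theta-y^e_{k,i}(\xi)\big).
\end{aligned}
\tag{III.1}
$$

Let $Z_k(\xi)=\sum_e w^e[k]\,z^e_k(\xi)\in\mathbb R^m$.

1) *Choose the curves.* Select a continuous path $\gamma_k:[0,1]\to[0,1]^m$ from $\mathbf 0$ to $\mathbf 1$ such that

$$\|Z_k(\gamma_k(s))\|_1\le\varepsilon_k:=\frac1{k(k+1)}\quad\text{for all }s.\tag{III.2}$$

A device of type $\theta$ uses component $\theta$ of this path as its curve.

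2) *Read the frequency.* Set $u[k]=\gamma_k(s[k])$, $y^e[k]=y^e_k(u[k])$ and $z^e[k]=z^e_k(u[k])$.

3) *Update the weights.* For each type choose a subgradient $(g_\theta[k,t])_{t\le k}$ of $J_{\theta,k}$ at $(u_\theta[1],\dots,u_\theta[k])$ with $|g_\theta[k,t]|\le\ell\rho^{k-t}$. Put

$$a^e[k]=\sum_{t\le k}g[k,t]^{\mathsf T}z^e[t],\qquad v^e[k]=\sum_i c_i^e\big(u_{\theta^e(i)}[k]-y_i^e[k]\big)^2,$$

$$w^e[k+1]=w^e[k]\exp\big(\alpha\,a^e[k]-B\alpha^2v^e[k]\big).\tag{III.3}$$

Such subgradients exist even on the boundary of the cube. Indeed, $x\mapsto\min_{y\in[0,1]^k}\{J_k(y)+\ell\sum_t\rho^{k-t}|x[t]-y[t]|\}$ is a convex extension of $J_k$ to $\mathbb R^k$ that still obeys (II.2).

The quantity $a^e[k]$ is the first-order saving that dispatcher $e$ would have made at step $k$. The weights therefore record which dispatchers have most to gain. They do not estimate which fleet is present.

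## IV. Properties of the Distributed Dispatch Algorithm

We first show that the required curves exist. We use Browder's theorem [18], in the form stated in [19, Theorem 1.1]: *if $\Psi:[0,1]\times[0,1]^m\to[0,1]^m$ is continuous, then the set $\{(s,\xi):\Psi(s,\xi)=\xi\}$ has a connected component whose projection on the first coordinate is $[0,1]$.*

**Theorem 4.1:** Under Assumptions 2.1 and 2.2, a path satisfying (III.2) exists at every step. If all listed dispatchers are monotone, the path can be chosen with strictly increasing components that sum to $ms$. The solution of (II.3) is then unique.

*Proof:* The exponent in (III.3) is at most $\alpha\Lambda\le1$. Hence $W=\sum_ew^e[k]$ is finite, and $Z_k$ is continuous by uniform convergence.

Put $\Phi(\xi)=\xi-Z_k(\xi)/W$. By (III.1), $\Phi_\theta(\xi)$ is a convex combination of $\xi_\theta$ and the numbers $y^e_{k,i}(\xi)$, with coefficients independent of $\xi$. So $\Phi$ maps the cube into itself. Each dispatcher meets its implied load, so the components of each $z^e_k$ sum to zero. Thus $\Phi$ preserves the sum of the coordinates.

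Take $0<\delta<1$ with $\delta mW<\varepsilon_k$, and let

$$\Psi(s,\xi)=(1-\delta)\Phi(\xi)+\delta s\mathbf 1 .$$

If $\Psi(s,\xi)=\xi$, then the coordinates of $\xi$ sum to $ms$, and

$$\|Z_k(\xi)\|_1=W\delta\,\|s\mathbf 1-\Phi(\xi)\|_1<\varepsilon_k .$$

In particular $\xi=\mathbf 0$ if $s=0$, and $\xi=\mathbf 1$ if $s=1$. By Browder's theorem, $\mathbf 0$ and $\mathbf 1$ lie in one component of the set $\{\|Z_k\|_1<\varepsilon_k\}$. This set is relatively open in the cube, so a polygonal path joins them within it.

Now let the dispatchers be monotone. Then $\Phi$ preserves the componentwise order. Following [20], for any $\xi,\xi'$ we have

$$\big(\Phi(\xi)-\Phi(\xi')\big)^+\le\Phi(\max(\xi,\xi'))-\Phi(\xi').$$

The coordinates on the right sum to $\|(\xi-\xi')^+\|_1$. Exchanging $\xi$ and $\xi'$ and adding shows that $\Phi$ is nonexpansive in $\|\cdot\|_1$. So $\Psi(s,\cdot)$ is a contraction. Let $\gamma_k(s)$ be its fixed point.

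For $s'>s$, the iterates of $\Psi(s',\cdot)$ started at $\gamma_k(s)$ increase to $\gamma_k(s')$. The fixed point equation then gives $\gamma_k(s')-\gamma_k(s)\ge\delta(s'-s)\mathbf 1$. Finally, increasing components that sum to $ms$ are continuous. ■

Condition (III.2) cancels the trades of step $t$ under the weights of step $t$. Their costs, however, keep arriving after the weights have changed. The next lemma shows that the quadratic term in (III.3) pays for this delay.

**Lemma 4.1:** Under Assumptions 2.1 and 2.2, $\sum_ew^e[T+1]\le2$ for every frequency sequence and every $T$.

*Proof:* Fix a scenario and drop the superscript. All time indices run from $1$ to $T$. Write $w_k=w[k]$, let $h_k$ be the exponent in (III.3), and put

$$r_k=\sqrt{v[k]}\le1,\qquad b_k=\ell\sum_{t\le k}\rho^{k-t}r_t\le\Lambda,\qquad U=\sum_kw_kr_k^2 .$$

By the Cauchy–Schwarz inequality, $\|z[t]\|_1\le r_t$. Hence $|g[k,t]^{\mathsf T}z[t]|\le\ell\rho^{k-t}r_t$ and $|a[k]|\le b_k$. Since $B\alpha\le\Lambda$,

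$$|h_k|\le\alpha b_k+\alpha\Lambda r_k\le2\alpha\Lambda\le 1/H.\tag{IV.1}$$

As $\exp(1/H)\le1/\rho$, it follows that $w_k\le\rho^{-(k-t)}w_t$ for $t\le k$. Therefore

$$\sqrt{w_k}\,b_k\le\ell\sum_{t\le k}\rho^{(k-t)/2}\sqrt{w_t}\,r_t .$$

We have $\sum_{j\ge0}\rho^{j/2}\le2H$. Young's convolution inequality, followed by (IV.1) and Minkowski's inequality, gives

$$\sum_kw_kb_k^2\le4\Lambda^2U,\qquad\sum_kw_kh_k^2\le9\alpha^2\Lambda^2U.\tag{IV.2}$$

Since $\exp(h)-1\le h+h^2$ for $|h|\le1$,

$$w_{T+1}-w_1\le\alpha\sum_kw_ka[k]-B\alpha^2U+9\alpha^2\Lambda^2U.\tag{IV.3}$$

Let $G[t]=\sum_{k=t}^Tg[k,t]$. This vector does not depend on the scenario, and $\|G[t]\|_\infty\le\Lambda$. We can write

$$\sum_kw_ka[k]=\sum_tw_t\,G[t]^{\mathsf T}z[t]+E,\qquad E=\sum_{t<k}(w_k-w_t)\,g[k,t]^{\mathsf T}z[t].$$

Now $|w_k-w_t|\le2\sum_{j=t}^{k-1}w_j|h_j|$. Changing the order of summation and using the Cauchy–Schwarz inequality with (IV.2),

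$$|E|\le2\sum_jw_j|h_j|\sum_{t\le j}\sum_{k>j}\ell\rho^{k-t}r_t\le2H\sum_jw_j|h_j|\,b_j\le12\alpha H\Lambda^2U .$$

Because $B\ge12H\Lambda^2+9\Lambda^2$, (IV.3) yields

$$w_{T+1}\le w_1+\alpha\sum_tw_t\,G[t]^{\mathsf T}z[t].$$

Summing over the scenarios and applying (III.2),

$$\sum_ew^e[T+1]\le1+\alpha\sum_tG[t]^{\mathsf T}Z_t(u[t])\le1+\alpha\Lambda\sum_t\varepsilon_t\le2 .\qquad■$$

We can now prove the first main result.

**Theorem 4.2:** Let Assumptions 2.1 and 2.2 hold, and let the actual fleet be that of scenario $e$. For any load sequence, let $x$ be the outputs of the algorithm and $y$ those of $\pi^e$. Put $K=\ln(2/p_e)$. Then for all $T$,

$$C_T(x)-C_T(y)\le\frac K\alpha+\Big(B\alpha-\frac\sigma2\Big)^+T.\tag{IV.4}$$

In particular:

(a) If $\sigma>0$ and $\alpha=\sigma/(2B)$, then

$$\sup_T\big[C_T(x)-C_T(y)\big]\le\frac{42H\Lambda^2}{\sigma}\,\ln\frac2{p_e}.$$

(b) Suppose there are $M$ scenarios with $p_e=1/M$, the horizon $T$ is given, and $\alpha=\min\{\alpha_0,\sqrt{K/(BT)}\}$. Then

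$$C_T(x)-C_T(y)\le10\Lambda\sqrt{HT\ln(2M)}.$$

*Proof:* We have $x_i[k]=u_{\theta^e(i)}[k]$. By (II.3), the implied loads of scenario $e$ are the true loads, so $y^e[k]=y[k]$.

For a device $i$ of type $\theta$, Assumption 2.1 gives

$$J_{\theta,k}(x_i)-J_{\theta,k}(y_i)\le\sum_{t\le k}g_\theta[k,t]\big(x_i[t]-y_i[t]\big)-\frac\sigma2\big(x_i[k]-y_i[k]\big)^2 .$$

Multiply by $c_i$ and sum over $i$ and $k\le T$. With $A=\sum_ka^e[k]$ and $V=\sum_kv^e[k]\le T$, this gives

$$C_T(x)-C_T(y)\le A-\tfrac\sigma2V .$$

By Lemma 4.1, $p_e\exp(\alpha A-B\alpha^2V)\le2$. Hence $A\le K/\alpha+B\alpha V$, and (IV.4) follows.

For (a), the slope of $J_{\theta,1}$ lies in $[-\ell,\ell]$ and rises by at least $\sigma$ across $[0,1]$. So $\sigma\le2\ell$, and the stated gain is at most $\alpha_0$. The bound is then (IV.4).

For (b), if $\alpha=\sqrt{K/(BT)}$, then (IV.4) is at most $2\sqrt{BKT}$. Otherwise $\Lambda^2T<BK$, and (II.2) bounds the regret by $\Lambda T<\sqrt{BKT}$. Finally, $2\sqrt{21}<10$. ■

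In the example after Assumption 2.2, with strongly convex costs, the regret is thus $O(m\log(N+1))$ for all time. This is the order of the number of bits needed to name the fleet. Yet by Remark 2.1 no device ever obtains those bits.

We next dispense with the list. Call a cost *time-invariant* if

$$J_k(x)=J(x[k],x[k-1],\dots,x[1],0,0,\dots)$$

for a convex function $J$ of sequences $(x_0,x_1,\dots)$ in $[0,1]$ that satisfies $|J(x)-J(y)|\le\ell\sum_{j\ge0}\rho^j|x_j-y_j|$. For a fleet and a random load, define

$$C^*=\inf_\pi\ \liminf_{T\to\infty}\frac1T\,\mathbb E\,C_T(y),$$

where $y$ is the output of $\pi$. The infimum is over all Borel measurable dispatchers, continuous or not. It is the best average cost available to an operator who knows the fleet and the law of the load.

**Theorem 4.3:** For each $\ell$ and $\rho$ there is a local rule, with design data depending only on $\ell$ and $\rho$, that has the following property. For every fleet with time-invariant costs and every stationary ergodic load in $[0,1]$,

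$$\limsup_{T\to\infty}\frac1T\,C_T(x)\le C^*\qquad\text{almost surely.}$$

*Proof:* Subtracting constants, we may assume $J(\mathbf 0)=0$ for every cost, so that $|J|\le\Lambda$. By the Arzelà–Ascoli theorem these costs form a compact set in the uniform norm. Fix a dense sequence $J^1,J^2,\dots$ in it.

*The rule.* A *template* consists of:

- a number of devices $N$ and positive rational shares $c'_i$ summing to one;
- a block length $L$ and an offset in $\{0,\dots,L-1\}$;
- maps $q_j:[0,1]^j\to[0,1]^N$ for $j\le L$, whose components are rational polynomials clipped to $[0,1]$.

There are countably many templates, and we number them $1,2,\dots$.

A template defines a dispatcher. Time is cut into blocks of length $L$ with the given offset. At the $j$th step of a block, the dispatcher evaluates $q=q_j$ on the loads seen in that block. It outputs $y_i=\operatorname{clip}(q_i+\lambda)$, with the scalar $\lambda\in[-1,1]$ chosen so that $\sum_ic_i'y_i$ equals the present load $d'$.

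The vector $y$ is unique, and hence continuous in $(q,d')$ by compactness. All its corrections have the same sign, so

$$\sum_ic_i'\,|y_i-q_i|=\Big|d'-\sum_ic_i'q_i\Big|.\tag{IV.5}$$

The rule runs in stages, and stage $n$ lasts $n$ steps. In each stage the algorithm of Section III starts afresh, with types $J^1,\dots,J^n$ and gain $\alpha_0/\sqrt n$. Each device acts as the type nearest to its own cost.

A scenario is a template together with an assignment of types to its devices. If the template has number $r$ and $N$ devices, the weight is $2^{-r}n^{-N}$. In a block that began before the stage, the dispatcher simply outputs $y_i=d'$.

*Comparison with a template.* Fix a template with the true number of devices. In each stage, consider its scenario with the types that the devices have adopted. Its implied loads are $d'[k]=\sum_ic_i'x_i[k]$, so $|d'[k]-d[k]|\le\|c-c'\|_1$. Let $y$ be its outputs.

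By Remark 2.1, Theorem 4.2 applies to this scenario under the loads $d'$. With $\sigma=0$, (IV.4) bounds its regret in stage $n$ by $O(\sqrt n\,\ln(n+1))$.

We convert this to the true costs. Replacing the adopted types by the true costs changes the regret of the stage by $o(n)$. Restoring the outputs that preceded the stage changes it by at most $2\Lambda H$. Replacing $c'$ by $c$ changes it by at most $\Lambda\|c-c'\|_1$ per step. Summing over the stages,

$$C_T(x)\le C_T(y)+\Lambda\|c-c'\|_1T+o(T).\tag{IV.6}$$

*Choice of the template.* Let $\epsilon>0$. Choose a dispatcher $\pi$ and a length $L\ge H/\epsilon$ such that the expected cost of $\pi$ over $L$ steps is at most $L(C^*+\Lambda\epsilon)$.

Continuous functions are dense in $L^1$ of the law of $(d[1],\dots,d[j])$. By the Weierstrass theorem we can therefore choose the $q_j$ so that $\Delta_j=\|q_j-\pi_j\|_1$, evaluated on the true loads, has mean at most $\epsilon$. Then choose $c'$ with $\|c-c'\|_1\le\epsilon$. Take it so close to $c$ that changing each load by at most $\|c-c'\|_1$ changes each $q_j$ by at most $\epsilon$ in $\|\cdot\|_1$.

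Consider step $j$ of a block that lies within one stage. Let $y^*$ be the value of $\pi_j$ on the block's true loads, and let $q$ be the value of $q_j$ on its implied loads. Then

$$\|q-y^*\|_1\le\Delta_j+\epsilon,\qquad\Big|d'-\sum_ic_i'q_i\Big|\le\Delta_j+3\epsilon .$$

With (IV.5) these give $\sum_ic_i|y_i-y_i^*|\le2\Delta_j+5\epsilon$. By (II.2), the cost of $y$ over the block is at most

$$\bar C=(\text{cost of }\pi\text{ run afresh on the block's loads})+\Lambda H+\Lambda\sum_{j\le L}(2\Delta_j+5\epsilon).$$

This is a bounded measurable function of the block's $L$ true loads, and $\mathbb E\,\bar C\le L(C^*+9\Lambda\epsilon)$.

The other blocks cover only $O(L\sqrt T)$ of the first $T$ steps. Averaging (IV.6) over the $L$ offsets gives

$$C_T(x)\le\frac1L\sum_{k=1}^T\bar C\big(d[k],\dots,d[k+L-1]\big)+\Lambda\epsilon T+o(T).$$

By Birkhoff's ergodic theorem, $\limsup_TC_T(x)/T\le C^*+10\Lambda\epsilon$ almost surely. Let $\epsilon\to0$ along a sequence. ■

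## V. Performance with imperfect meters

So far all devices have read exactly the same frequency. For monotone dispatchers this can be relaxed. Suppose that at step $k$ device $i$ reads $s$ with an arbitrary error of size at most $\nu$, where $0<\nu\le1/5$. The error is constant during the step. It affects both the device's output and its record.

**Theorem 5.1:** Assume the conditions of Theorem 4.2, and let all listed dispatchers be monotone. There is a modified algorithm with the following property. For each listed fleet there is a countable set of load values such that, if the load avoids this set, the bounds of Theorem 4.2 hold with the extra term $10\Lambda m\nu T$. In these bounds the dispatcher is run on a load that differs from $d[k]$ by at most $10m\nu$ at each step.

*Proof:* Let $n=\lfloor1/(5\nu)\rfloor$, so that $5\nu\le1/n\le10\nu$. Let $\varphi$ equal $j/n$ within distance $2\nu$ of each grid point $j/n$, for $0\le j\le n$, and interpolate linearly between these intervals.

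Take the monotone path $\gamma_k$ of Theorem 4.1. A device of type $\theta$ with reading $\tilde s$ outputs $\gamma_{k,\theta}(\varphi(\tilde s))$. In step 2 it records $\lceil n\tilde s\rceil/n$ as $s[k]$. The total output is continuous in $s$ and runs from $0$ to $1$, so the load can be met.

Suppose that the records agree before step $k$. If the true $s$ is within $\nu$ of a grid point $j/n$, then the load equals $\sum_ic_i\gamma_{k,\theta(i)}(j/n)$. The path $\gamma_k$ is determined by the earlier records, for which there are finitely many possibilities. Over all $k$, these exceptional loads therefore form a countable set.

For any other load, all readings lie in the same open cell of the grid, so the records agree again. The components of $\gamma_k$ are increasing and sum to $ms$. Hence each actual output is within $m/n\le10m\nu$ of the recorded output $u_\theta[k]$.

Theorem 4.2 applies to the recorded outputs and their implied load. The bound (II.2) converts their cost to that of the actual outputs. ■

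## VI. Lower bounds and gain selection

The gain in Theorem 4.2(a) depends only on $\ell$, $\rho$ and $\sigma$. By (IV.4), any smaller gain also gives bounded regret, so conservative estimates of these constants suffice. No knowledge of the load is needed.

The next theorem shows that no choice of gain, and no other rule, improves the orders in Theorem 4.2 for all lists. It adapts the usual random-sequence argument for prediction with experts [21].

**Theorem 6.1:** Let $M=2^n$. There are fixed two-device fleets satisfying Assumption 2.1, and lists of $M$ monotone dispatchers for them, such that every local rule has the following regret against some listed dispatcher on some load:

(a) at least $n/32$ at $T=2n$, with strongly convex costs;

(b) at least $\sqrt{nT}/24$ at any given horizon $T=3nL$, with piecewise linear costs.

*Proof:* Let $c_1=c_2=\frac12$ and $x_i[0]=0$. A load of $0$ or $1$ forces both outputs. At load $\frac12$ the outputs are $(p,1-p)$, and any choice of $p$ extends to a monotone dispatcher by linear interpolation in the load. Let $\beta_1,\beta_2,\dots$ be independent fair bits, with $\beta_0=0$. Let the frequency be the smallest solution of (II.3), so that the outputs do not depend on future loads.

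(a) Take the costs $x[k]^2+(x[k]-x[k-1])^2$ and $x[k]^2$. Round $j$ has loads $\frac12,\beta_j$. Up to a term independent of $p$, its cost is $2(p-p_j^*)^2$, where $p_j^*=(1+\beta_{j-1}+\beta_j)/4$.

List one dispatcher for each string of $n$ bits, playing the corresponding $p_j^*$. A local rule chooses $p$ before $\beta_j$ is drawn. Against the dispatcher of the realized string, its expected regret per round is at least $2\operatorname{Var}(\beta_j/4)=1/32$.

(b) Take the costs $x[k]+2(x[k]-x[k-1]-\frac12)^+$ and $0$. Round $j$ has loads $0,\frac12,\beta_j$ and costs

$$\tfrac12\big[p+2(p-\tfrac12)^++\beta_j+2\beta_j(\tfrac12-p)^+\big].$$

The mean is at least $\frac12$ for every $p$. The choices $p=0$ and $p=\frac12$ both have mean $\frac12$, and their costs differ by $\pm\frac14$.

Form $n$ groups of $L$ rounds, and list the dispatchers that use one of these two choices throughout each group. Let $S$ be a sum of $L$ independent fair signs. Hölder's inequality and $\mathbb ES^4\le3L^2$ give $\mathbb E|S|\ge\sqrt{L/3}$. The expected regret against the best listed dispatcher is at least $n\,\mathbb E|S|/8\ge\sqrt{nT}/24$. ■

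Finally, we show that the conclusion of Theorem 4.3 is out of reach for linear droop, integral or lead-lag control. Write $\tilde x=x-\frac12$ and consider the time-invariant costs

$$J_1=\big(\tilde x[k]-\rho\,\tilde x[k-1]\big)^2,\qquad J_2=\Big(\sum_{j\ge0}\rho^j\,\tilde x[k-j]\Big)^2 .\tag{VI.1}$$

For $\rho$ near one, the first penalizes ramping and the second penalizes the charge excursion of a battery. Both satisfy Assumption 2.1 with $\ell=2H$.

A *linear rule* sets $\tilde x_\theta=F_\theta(\zeta)(s-\frac12)$ for small signals. Here $\zeta$ is the unit delay and $F_\theta$ is a causal real rational filter. For the fleet with shares $c$ and $1-c$, the transfer functions from load to output are $F_\theta/(cF_1+(1-c)F_2)$. The rule is *stabilizing* if, for every $0<c<1$, these have no poles in $|\zeta|\le1$.

**Theorem 6.2:** For the costs (VI.1) and any stabilizing linear rule, there are a share $c$ and a stationary ergodic load of arbitrarily small amplitude for which the average cost exceeds $(H/32)\,C^*$.

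*Proof:* Let $d-\frac12$ be a small sinusoid of frequency $\omega$, with $\omega/\pi$ irrational and a uniformly random phase. This load is stationary and ergodic.

Put $\zeta=\exp(-\mathrm i\omega)$, $Q_1=|1-\rho\zeta|^2$, $Q_2=1/Q_1$ and $S=c/Q_1+(1-c)/Q_2$. A dispatcher may set $\tilde x_\theta=(d-\frac12)/(SQ_\theta)$. Its average cost is the variance of the load divided by $S$, and this bounds $C^*$ from above.

Let $F=F_1/F_2$, $r=F(\zeta)Q_1/Q_2$ and $p=c/(SQ_1)$. The cost of the linear rule divided by that of this dispatcher is

$$\frac{p|r|^2+1-p}{|pr+1-p|^2}.$$

Suppose that this ratio never exceeds $R$. Neither filter can then vanish identically, since the ratio would be unbounded as the other device's share tends to zero.

As $c$ varies, $p$ takes every value in $(0,1)$. The choice $p=1/(1+|r|)$ gives $R\ge(1+|r|)^2/(4|r|)$. By continuity in $\omega$,

$$\frac1{4R}\le\big|F(\zeta)(1-\rho\zeta)^4\big|\le4R\quad\text{for }|\zeta|=1.\tag{VI.2}$$

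Stability for all $c$ implies that $F$ takes no negative real value in the unit disk. It therefore has no zero or pole in the open disk. By the maximum principle, (VI.2) holds inside the disk too. Evaluating it at $0$ and at $\rho$ gives

$$\frac{F(\rho)}{F(0)}\ge\frac1{16R^2(1-\rho^2)^4}.$$

On the other hand, $\sqrt F$ has positive real part in the disk and is real on the real axis. Harnack's inequality gives $F(\rho)/F(0)\le(1+\rho)^2/(1-\rho)^2$. Hence

$$R\ge\frac H{4(1+\rho)^3}>\frac H{32}.\qquad■$$

## VII. Conclusion

In a lossless quasi-static grid with convex costs of fading memory, the frequency carries enough information for dynamic economic dispatch. Devices that cannot identify the fleet can match any listed continuous dispatcher, with bounded total regret when the costs are strongly convex. With time-invariant costs and stationary ergodic loads they reach the centralized optimum with no list supplied. Linear time-invariant rules cannot do so in general.

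The main open problem is computation. Each evaluation of $Z_k$ calls every listed dispatcher. In the example of Section II the number of calls is polynomial in the number of units but exponential in the number of types. The rule of Theorem 4.3 is an existence result and comes with no rate.

We have also not treated losses, line limits, swing dynamics, hard ramp or energy limits, or devices that join without the frequency record. Piecewise linear costs are covered by the present algorithm, but we do not settle the conjecture in [1] about the particular update rule proposed there for such costs.
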